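# Causal selectors for convex processes of evolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inclusion $(x,u,\dot x)\in E$, $x(0)=0$, is studied on $[0,1]$, for a fixed closed convex cone $E$ and a reflexive state space. Assuming that it has a solution for every control in $L^r$, $1\le r<\infty$, we ask whether the solution can be chosen without knowing the future of the control. A continuous causal selector always exists on the Sobolev space $W^{1-1/r,1}$ (on $L^1$ if $r=1$), hence on the Hölder controls of any exponent above $1-1/r$. For each $r>1$, an example in Hilbert space has no causal selector at the Hölder exponent $1-1/r$. If the state space is finite dimensional, the axiom of choice gives a causal selector on all of $L^r$. However, for each $r>1$ there is an example in $\mathbb R^3$ with no Borel causal selector, even on the Hölder controls of any exponent below $1-1/r$. Finally, finite dimensional polyhedral cones admit Lipschitz causal selectors on $L^1$.

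**Keywords:** evolution inclusion; convex process; causal selector; preview; fractional Sobolev space; axiom of choice

## 1. Introduction

Mokhtar-Kharroubi (2023) studies implicit evolution inclusions with closed convex data. With the system initially at rest, they read

$$(x(t),u(t),\dot x(t))\in E(t)\quad\text{a.e. on }J:=[0,1];\qquad x(0)=0. \tag{1}$$

That paper is concerned with solvability for each control $u\in L^r$, and its Proposition 2 draws a continuous selector of the control-to-state multimap from Michael's theorem. Such a selector sees the whole control at once, so the state it assigns at time $t$ may depend on later values of $u$. We ask whether this can be avoided: *if every control has a solution, can the solution be chosen causally?* We treat mainly the convex processes of evolution of Section 6.3 of that paper, in the time-invariant case.

For a linear subspace in finite dimension, this is a form of disturbance decoupling with measured disturbance, and the geometric theory gives a positive answer; see Trentelman, Stoorvogel and Hautus (2001). For general multimaps, Cardaliaguet and Plaskacz (2000) select from a multimap that is already non-anticipative and has compact values. Serkov (2017, 2023) constructs the greatest non-anticipative multiselector, and partially non-anticipative ones attached to a partition of the time interval. These constructions do not decide whether solvability alone leaves anything to select, and we know of no earlier answer for convex cones. It turns out that, for a general cone, causality costs exactly $1-1/r$ derivatives of the control.

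Let us fix the notation. The spaces $X$ and $U\neq\{0\}$ are real Banach spaces, $X$ is reflexive, and $E(t)\subset X\times U\times X$. The norm of $L^r_U=L^r(J;U)$ is $\|\cdot\|_r$. The space $A$ consists of the primitives $x(t)=\int_0^t\dot x$ with $\dot x\in L^1_X$, and

$$\|x\|_A:=\|\dot x\|_1\ge\max_J\|x(t)\|.$$

Functions are extended by zero to negative times. We write $(\tau_sf)(t)=f(t-s)$ and $(f*m)(t)=\int_0^tf(t-s)m(s)\,ds$.

For $0<\theta<1$, let $W^\theta$ be the space of controls with finite norm

$$\|u\|_{W^\theta}:=\|u\|_1+\int_0^1\|u-\tau_su\|_1\,\frac{ds}{s^{1+\theta}},$$

which is the Sobolev–Slobodeckij space $W^{\theta,1}(J;U)$. Put $W^0:=L^1_U$. The Hölder space $C^\sigma$ of controls embeds continuously in $W^\theta$ when $\theta<\sigma\le1$.

Let $\Psi(u)\subset A$ be the set of solutions of (1). A *selector* on a set of controls is a map $\psi$ with $\psi(u)\in\Psi(u)$. It is *causal* if, for all $t\in J$,

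$$u=v\ \text{ a.e. on }[0,t]\quad\Longrightarrow\quad\psi(u)=\psi(v)\ \text{ on }[0,t]. \tag{2}$$

## 2. Main assumptions and results

Throughout, $1\le r<\infty$ and $\theta:=1-1/r$. Two conditions are used.

Condition **(P)**. The set $E(t)=E$ is a closed convex cone independent of $t$.

Condition **(S$_r$)**. The set $\Psi(u)$ is nonempty for every $u\in L^r_U$.

The exponent matters. For $r>1$, consider the cone

$$\{(a,b,c)\in\mathbb R^3:\ a,c\ge0,\ |b|\le a^\theta c^{1-\theta}\}.$$

It imposes $|u|^r\le x^{r-1}\dot x$, which has a solution exactly when $u\in L^r$.

Theorem 2 of Mokhtar-Kharroubi (2023) infers solvability from $\operatorname{int}E(t)\ne\varnothing$ and a growth estimate

$$\|c\|\le\omega(1+\|a\|)+\delta\|b\|^r\quad\text{for all }(a,b,c)\in E(t). \tag{3}$$

A further hypothesis is needed there: the cone $|b|+|c|\le a$ has both properties, yet (1) forces $x=0$ and $u=0$. We therefore assume (S$_r$) outright. Together with (3), it makes $\Psi$ the sum of a fixed set and a causal linear operator (Proposition 3). The question has substance when (3) is dropped.

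Under (P) and (S$_r$), the results fall into three groups.

**(I).** There is a continuous causal selector on $W^\theta$, which is Lipschitz if $\dim U<\infty$ (Theorem 1). For $r>1$, there may be no causal selector at all on $C^\theta$ (Theorem 2). Thus, for $r>1$, a causal selector on $C^\sigma$ is guaranteed *if and only if* $\sigma>1-1/r$.

**(II).** If $\dim X<\infty$, an arbitrarily short preview at the initial time suffices for a continuous selector on $L^r_U$, and a causal selector on $L^r_U$ exists (Theorem 3). For $r>1$ and $X=\mathbb R^3$, there may be no Borel causal selector on $L^r$, or on any $C^\sigma$ with $\sigma<\theta$ (Theorem 4).

**(III).** For finite dimensional polyhedral cones there is a Lipschitz causal selector on $L^1_U$ (Theorem 5).

We do not decide whether a continuous causal selector always exists on $C^\theta$ itself when $r>1$ and $\dim X<\infty$.

Time invariance cannot be removed. Take $E(t)=\mathbb R^3$ for $t<1/2$, and $E(t)=\{a\ge0,\ c\le b\}$ afterwards. Then (S$_1$) holds, but every solution satisfies $x(1/2)\ge-\int_{1/2}^1u$. So there is no causal selector, even on smooth controls.

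On the other hand, a nonempty interior changes nothing. Add a scalar state $w$ and impose $\operatorname{dist}((x,u,\dot x),E)\le w$ and $\dot w\le0$. The new cone has nonempty interior, and its solutions are those of (1), with $w=0$.

## 3. The preliminaries

We use the following result of de Jeu and Messerschmidt (2014, Theorem 1.3). *A continuous, additive, positively homogeneous map from a closed convex cone in a Banach space onto a Banach space has a continuous right inverse $\gamma$ satisfying $\|\gamma(y)\|\le K\|y\|$ for some $K$.*

**Proposition 1** *Assume (P), and let $G:=\{(x,u)\in A\times L^1_U:x\in\Psi(u)\}$. Then:*

*(i). $G$ is a closed convex cone, stable under the shifts $\tau_s$, $s\ge0$, and under convolution with any $m\in L^1_+$. Moreover, $\|x*m\|_A\le\|x\|_A\|m\|_1$.*

*(ii). Under (S$_r$), there is a continuous selector $S:L^r_U\to A$ with $\|S(u)\|_A\le K\|u\|_r$.*

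*(iii). There are a set $\Sigma$ of unit vectors of $U$ and a continuous map $\gamma:U\to\ell^1_+(\Sigma)$ such that*

$$b=\sum_{q\in\Sigma}\gamma_q(b)\,q,\qquad\|\gamma(b)\|_{\ell^1}\le K\|b\|.$$

*If $\dim U<\infty$, then $\gamma$ can be taken Lipschitz.*

**Proof** *(i).* Closedness follows by passing to a.e. convergent subsequences. Shifts preserve $G$ because $0\in E$ and $x(0)=0$. Convolution is the Bochner integral $\int_0^1m(s)\,\tau_s(x,u)\,ds$ in $A\times L^1_U$.

*(ii).* Apply the quoted theorem to the projection of $G\cap(A\times L^r_U)$ onto $L^r_U$.

*(iii).* Apply it to the map $(\gamma_q)\mapsto\sum\gamma_qq$, with $\Sigma$ the unit sphere. In finite dimension, use instead the positive and negative parts of the coordinates in a normalized basis. ■

We also use the standard continuity of superposition operators. If $f$ is a continuous map between Banach spaces with $\|f(b)\|\le C(1+\|b\|^r)$, then $u\mapsto f\circ u$ is continuous from $L^r$ to $L^1$ on $J$.

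The counterexamples rest on the fact that keeping a solution of $\dot z=\lambda z+u$ small, for large $\lambda>0$, requires knowledge of the future of $u$. This is familiar from stable inversion; see Devasia, Chen and Paden (1996). We need a quantitative form.

Let $\phi(s):=\max\{0,\min\{s,1-s\}\}$. Given $I=[a,a+2h]\subset J$ and $\lambda>0$ such that $n:=\lambda h$ is a positive integer, put

$$\phi^{I,\lambda}_\xi(t):=\sum_{i=0}^{n-1}\xi_i\,\phi(\lambda(t-a)-i),\qquad\xi\in\{-1,1\}^n.$$

This function is bounded by $1$, is $\lambda$-Lipschitz, and vanishes outside the first half of $I$. Let $\mathbb E$ denote the average over the signs.

**Proposition 2** *Let $\varepsilon>0$. For each $\xi$, let $z_\xi:I\to\mathbb R$ be absolutely continuous, with $z_\xi(a+i/\lambda)$ depending only on $\xi_0,\dots,\xi_{i-1}$ for $0\le i<n$. Put $v_\xi:=\dot z_\xi-\lambda z_\xi-\varepsilon\phi_\xi^{I,\lambda}$. Then, with an absolute constant $c_0>0$,*

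$$\mathbb E\Big[\int_I|v_\xi|+e^{-\lambda h}|z_\xi(a+2h)|\Big]\ge c_0\,\varepsilon h. \tag{4}$$

**Proof** Put $s_i:=a+i/\lambda$, $y_i:=z_\xi(s_i)$, $\kappa:=\int_0^1e^{-s}\phi(s)\,ds$ and $\eta:=\kappa\varepsilon/\lambda$. Variation of constants gives

$$e^{-1}y_{i+1}=y_i+\eta\xi_i+\int_{s_i}^{s_{i+1}}e^{-\lambda(s-s_i)}v_\xi(s)\,ds.$$

Since $y_i$ does not depend on $\xi_i$,

$$e^{-1}\mathbb E|y_{i+1}|+\mathbb E\int_{s_i}^{s_{i+1}}|v_\xi|\ \ge\ \mathbb E\max\{|y_i|,\eta\}\ \ge\ e^{-1}\mathbb E|y_i|+(1-e^{-1})\eta .$$

Summing over $i$, we get

$$\mathbb E|y_n|+\mathbb E\int_a^{a+h}|v_\xi|\ge(1-e^{-1})\kappa\varepsilon h.$$

On the second half of $I$, variation of constants gives $|y_n|\le e^{-\lambda h}|z_\xi(a+2h)|+\int_{a+h}^{a+2h}|v_\xi|$. This proves (4). ■

## 4. Causal selectors in Banach spaces

### 4.1. The case of the growth estimate

The next statement is an instance of the known rigidity of everywhere defined convex multimaps; compare Deutsch and Singer (1993).

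**Proposition 3** *Let the sets $E(t)$ be closed and convex, and assume (3) and (S$_r$). Then $\Psi(u)=\Psi(0)+\Lambda u$ for a bounded, linear, causal operator $\Lambda:L^r_U\to A$.*

**Proof** The graph of $\Psi$ in $A\times L^r_U$ is closed and convex. By Gronwall's lemma,

$$\int_0^t\|\dot x\|\le C\Big(1+\int_0^t\|u\|^r\Big)\quad\text{for }x\in\Psi(u). \tag{5}$$

Take $x_n\in\Psi(nu)$ and $y_m\in\Psi(-mu)$. Then $(mx_n+ny_m)/(n+m)\in\Psi(0)$, so

$$\|x_n/n+y_m/m\|_A\le C(1/n+1/m).$$

Hence $x_n/n$ and $-y_m/m$ have a common limit $y$, and both $(y,u)$ and $-(y,u)$ are recession directions of the graph.

The lineality space of the graph is thus a closed subspace projecting onto $L^r_U$. Since $\Psi(0)$ is bounded, it is the graph of a linear operator $\Lambda$, which is bounded by the closed graph theorem. The formula for $\Psi$ follows. If $u=0$ on $[0,t]$, apply (5) to $x_0+n\Lambda u$, with $x_0\in\Psi(0)$, and let $n\to\infty$. This gives $\Lambda u=0$ on $[0,t]$. ■

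### 4.2. Existence of a causal selector

**Theorem 1** *Assume (P) and (S$_r$). Then there is a continuous causal selector $\psi:W^\theta\to A$ with $\|\psi(u)\|_A\le C\|u\|_{W^\theta}$. If $\dim U<\infty$, it can be taken globally Lipschitz.*

**Proof** Put $\rho_k:=2^k\mathbf 1_{[0,2^{-k}]}$ for $k\ge0$, and $\rho_{-1}:=0$. Then $\|\rho_k\|_r=2^{k\theta}$.

*The case $r>1$.* We use a one-sided form of Calderón's reproducing formula. Let $g_k:=\rho_k+\rho_{k-1}$ and $d_k:=\rho_k-\rho_{k-1}$. Since $\sum_{k\le n}g_k*d_k=\rho_n*\rho_n$,

$$u=\sum_{k\ge0}g_k*(d_k*u)\quad\text{in }L^1_U. \tag{6}$$

We have

$$\|\rho_k*u-u\|_1\le2^k\int_0^{2^{-k}}\|\tau_su-u\|_1\,ds,\qquad\sum_{k:\,2^k\le1/s}2^{k(1+\theta)}\le2s^{-1-\theta}.$$

Therefore

$$\sum_{k\ge0}2^{k\theta}\|d_k*u\|_1\le6\|u\|_{W^\theta}. \tag{7}$$

With $S$ and $\gamma$ from Proposition 1, define

$$\psi(u):=\sum_{k\ge0}\sum_{q\in\Sigma}S(g_kq)*\big(\gamma_q\circ(d_k*u)\big).$$

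Since $\|S(g_kq)\|_A\le2K2^{k\theta}$, the series converges absolutely in $A$, and (7) gives the asserted bound.

By Proposition 1(i), the term of index $(k,q)$ is a solution for the control $\big(g_k*(\gamma_q\circ(d_k*u))\big)q$. These controls sum to $u$ by (6). As $G$ is a closed convex cone, $\psi(u)\in\Psi(u)$. The functions $S(g_kq)$ do not depend on $u$, and all operations performed on $u$ are causal. So $\psi$ is causal.

Finally,

$$\|\psi(u)-\psi(v)\|_A\le2K\sum_k2^{k\theta}\|\gamma\circ(d_k*u)-\gamma\circ(d_k*v)\|_{L^1(J;\ell^1)}.$$

As $v\to u$, each term tends to zero. By (7), the sum over $k>n$ is at most $C\sum_{k>n}2^{k\theta}\|d_k*u\|_1+C\|u-v\|_{W^\theta}$. Hence $\psi$ is continuous. If $\gamma$ is Lipschitz, (7) shows that $\psi$ is Lipschitz.

*The case $r=1$.* Fix $q\in\Sigma$ and put $x_k:=S(\rho_kq)$, so that $\|x_k\|_A\le K$. The operators $m\mapsto\dot x_k*m$ from $L^2(J)$ to $L^2_X$ have norm at most $K$. The first space is separable and the second is reflexive. Hence, along a subsequence, $x_k*m$ converges weakly in $A$, for every $m\in L^2(J)$, to a limit $T_qm$.

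The operator $T_q$ is linear and causal. Since $G$ is weakly closed and $\rho_k*m\to m$,

$$\|T_qm\|_A\le K\|m\|_1,\qquad(T_qm,\,mq)\in G\ \text{ if }m\ge0. \tag{8}$$

By truncation, $T_q$ extends to $L^1(J)$ with the same properties. Then

$$\psi(u):=\sum_{q\in\Sigma}T_q(\gamma_q\circ u) \tag{9}$$

is the required selector. ■

### 4.3. Sharpness of the exponent

**Theorem 2** *Let $1<r<\infty$, $X=\ell^2\times\mathbb R$ and $U=\mathbb R$. There is a cone satisfying (P) and (S$_r$) which has no causal selector on $C^\theta$, continuous or not.*

**Proof** Write the state as $x=(\zeta,N)$. For $j\ge1$, put $z_j:=2^j\zeta_j$ and $\beta_j:=2^{j\theta}/j$. The cone is defined by

$$\sum_{j\ge1}\beta_j\,|\dot z_j-2^jz_j-u|\le\dot N. \tag{10}$$

The left side is a lower semicontinuous sublinear function of $(x,u,\dot x)$, so (P) holds.

*Solvability.* Given $u\in L^r$, put

$$y_j(t):=-\int_t^1e^{-2^j(s-t)}u(s)\,ds,\qquad z_j(t):=y_j(t)-y_j(0)e^{-2^jt}.$$

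Then $z_j(0)=0$ and $\|\dot z_j\|_1\le3\|u\|_1$, so $\zeta$ is absolutely continuous with values in $\ell^2$. Also $\|\dot z_j-2^jz_j-u\|_1\le2|y_j(0)|$. The left side of (10) therefore has integral at most $2\int|u|H$, where

$$H(s):=\sum_j\beta_je^{-2^js}.$$

On $[2^{-k},2^{1-k}]$ we have $H\le C2^{k\theta}/k$. Hence $\int H^{1/\theta}\le C\sum_kk^{-1/\theta}<\infty$. Since $1/\theta$ is the exponent conjugate to $r$, the left side of (10) is integrable. Take its primitive for $N$.

*Failure of causality.* For $i\ge0$, let $a_i:=1-2^{-i}$, $I_i:=[a_i,a_{i+1}]$ and $h_i:=2^{-i-2}$. Choose pairwise disjoint finite sets $F_i$ of integers $j\ge i+2$ such that

$$h_i\sum_{j\in F_i}\frac1j\ge1,\qquad\sum_{j\in F_i}\beta_j2^je^{-2^jh_i}\le2^{-i}.$$

Consider the controls

$$u=\sum_i\sum_{j\in F_i}2^{-j\theta}\phi^{I_i,2^j}_{\xi^j},$$

together with their partial sums in $i$. They belong to $C^\theta$, because

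$$\sum_j\min\{2^{1-j\theta},\,2^{j(1-\theta)}|t-s|\}\le C|t-s|^\theta .$$

Suppose that $\psi$ is a causal selector on $C^\theta$. Assume that the signs have been chosen on $I_0,\dots,I_{i-1}$. Let the signs on $I_i$ vary, let $u$ vanish after $I_i$, and put $x=\psi(u)$.

Fix $j\in F_i$ and freeze all signs except $\xi^j$. Let $f$ be the frozen part of the control on $I_i$, and let $y$ solve $\dot y=2^jy+f$ with $y(a_{i+1})=0$. By causality, Proposition 2 applies to $z_j-y$. Averaging also over the frozen signs, we obtain

$$\mathbb E\Big[\int_{I_i}|\dot z_j-2^jz_j-u|+2^je^{-2^jh_i}\|x(a_{i+1})\|\Big]\ge c_02^{-j\theta}h_i.$$

Multiply by $\beta_j$, sum over $F_i$, and use (10). For some choice of the signs on $I_i$,

$$N(a_{i+1})-N(a_i)+2^{-i}\|x(a_{i+1})\|\ge c_0. \tag{11}$$

Induction defines a control $u\in C^\theta$. By causality, $x=\psi(u)$ satisfies (11) for every $i$. This contradicts the continuity of $x$ at $t=1$. ■

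## 5. Finite dimensional state spaces

### 5.1. Only the initial germ has to be foreseen

**Theorem 3** *Assume (P), (S$_r$) and $\dim X<\infty$. Then:*

*(i). For each $h\in(0,1)$, there is a continuous selector on $L^r_U$ which satisfies (2) for all $t\ge h$.*

*(ii). There is a causal selector on $L^r_U$.*

The proof uses the interval $[0,h]$ to reach a state from which any value of the control can be answered at once.

**Proposition 4** *Under the assumptions of Theorem 3, for each $h\in(0,1)$ there is a continuous causal map $R_h:L^r_U\to A$ with $R_h(u)\in\Psi(u\mathbf 1_{(h,1]})$.*

**Proof** Write $\langle f\rangle:=\int_0^hf$. Let $G_h$ be the cone of pairs $(x,u)\in G$ with $u\in L^r_U$ and $u=0$ on $(h,1]$. Define two convex cones in $X$:

$$D:=\{\langle x\rangle:(x,u)\in G_h\},\qquad D_0:=\{\langle x\rangle:(x,u)\in G_h,\ \langle u\rangle=0\}.$$

For $b\in U$ and $0<l\le h$, put

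$$p_{b,l}:=l^{-1}b\,\mathbf 1_{[h-l,h]},\qquad y_{b,l}:=\tau_{h-l}\,S(l^{-1}b\,\mathbf 1_{[0,l]}).$$

Then $(y_{b,l},p_{b,l})\in G_h$, and $y_{b,l}\in A$ depends continuously on $(b,l)$. Moreover,

$$\langle p_{b,l}\rangle=b,\qquad\|y_{b,l}\|_A\le K\|b\|\,l^{1/r-1},\qquad\|\langle y_{b,l}\rangle\|\le K\|b\|\,l^{1/r}. \tag{12}$$

Add such a pair to any $(x,u)\in G_h$, with $b=-\langle u\rangle$, and let $l\to0$. This shows that $D_0$ is dense in $D$. Since $\dim X<\infty$, the two cones have the same span $V$ and the same relative interior.

Take $(x,u)\in G_h$ with $\langle x\rangle\in\operatorname{ri}D$, and put $\bar x:=x+S(-u)$. Then $\bar x\in\Psi(0)$, and

$$\bar a:=\langle\bar x\rangle\in\operatorname{ri}D+D\subset\operatorname{ri}D=\operatorname{ri}D_0.$$

Some simplex in $D_0$ therefore contains a closed ball of $V$ with centre $\bar a$ and radius $\eta>0$. Lift its vertices to $G_h$ and use barycentric coordinates. This gives, on that ball, a bounded affine map $a\mapsto(\hat x_a,\hat u_a)\in G_h$ with $\langle\hat x_a\rangle=a$ and $\langle\hat u_a\rangle=0$.

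For $b\in U$, take $l:=\min\{h,(\eta/(K\|b\|))^r\}$, with $l=h$ if $b=0$. The point $a:=\bar a-\langle y_{b,l}\rangle$ lies in the ball, by (12). Put

$$(x^b,u^b):=(y_{b,l}+\hat x_a,\ p_{b,l}+\hat u_a)\in G_h.$$

The map $b\mapsto x^b$ is continuous, and

$$\langle x^b\rangle=\bar a,\qquad\langle u^b\rangle=b,\qquad\|x^b\|_A\le C(1+\|b\|^r). \tag{13}$$

Integrating the inclusion for $(x^b,u^b)$ over $[0,h]$ yields

$$(\bar a,\,b,\,x^b(h))\in E. \tag{14}$$

Now define $x=R_h(u)$ by

$$x(t):=\int_0^t\bar x\quad(t\le h),\qquad x(t):=\bar a+\int_h^tx^{u(s)}(h+t-s)\,ds\quad(t\ge h).$$

On $[0,h]$, $x=\bar x*1$ is a solution for the zero control. By (13), the function $s\mapsto x^{u(s)}$ is Bochner integrable in $A$. Fubini's theorem shows that $x\in A$ and that, for a.e. $t>h$,

$$(x,u,\dot x)(t)=\big(\bar a,u(t),x^{u(t)}(h)\big)+\int_h^t\big(x^{u(s)},0,\dot x^{u(s)}\big)(h+t-s)\,ds.$$

The first term belongs to $E$ by (14). The integrand belongs to $E$ a.e., because $u^b$ vanishes after $h$. Hence $x\in\Psi(u\mathbf 1_{(h,1]})$.

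Causality is clear from the formula. Continuity follows from (13) and

$$\|R_h(u)-R_h(v)\|_A\le\int_h^1\|x^{u(s)}-x^{v(s)}\|_A\,ds.\qquad■$$

**Proof of Theorem 3** *(i).* Take $\psi(u):=S(u\mathbf 1_{[0,h]})+R_h(u)$.

*(ii).* For $k\ge1$, let $h_k:=2^{-k}$, and choose $\varepsilon_k>0$ with $\sum_k\varepsilon_k\|R_{h_k}(0)\|_A<\infty$. For $v\in L^r_U$ vanishing near $0$, put

$$R(v):=\sum_{k\ge1}\varepsilon_kR_{h_k}\big(\varepsilon_k^{-1}v\,\mathbf 1_{(h_k,2h_k]}\big).$$

All but finitely many arguments are zero, so the series converges in $A$. Thus $R(v)\in\Psi(v)$, and $R$ is causal.

We finish with a choice of germs, an idea taken from the prediction strategies of Hardin and Taylor (2008). Call two controls equivalent if they agree a.e. near $0$. By the axiom of choice, pick a representative in each class, and let $\bar u$ be that of the class of $u$. Define

$$\psi(u):=S(\bar u)+R(u-\bar u)\in\Psi(u).$$

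If $u=v$ on $[0,t]$ with $t>0$, then $\bar u=\bar v$. Hence $\psi(u)=\psi(v)$ on $[0,t]$. ■

Both parts fail in infinite dimension, since the induction in Theorem 2 can start at any $a_i\ge h$.

### 5.2. A process with no Borel causal selector

**Theorem 4** *Let $1<r<\infty$, $X=\mathbb R^3$ and $U=\mathbb R$. There is a cone with nonempty interior, satisfying (P) and (S$_r$), which has no Borel causal selector on $L^r$, nor on $C^\sigma$ for any $0<\sigma<\theta$.*

**Proof** Let $n_1:=1$ and $n_{j+1}:=4^{n_j}$. Put

$$t_j:=1/n_j,\qquad\lambda_j:=2^{n_j},\qquad\beta_j:=\lambda_j^\theta/j^2,\qquad\alpha_j:=\lambda_je^{2n_j}.$$

Then $t_{j+1}=\lambda_j^{-2}\le t_j/4$. The sequence $(\beta_j)$ is eventually increasing, so there is $B$ such that $\beta_i\le B\beta_j$ whenever $i\le j$.

With the state $x=(z,w,N)$, the cone is defined by

$$\dot w\le k^2w+e^{-k}N\qquad\text{for all real }k\ge1, \tag{15}$$

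$$|\dot z-\lambda_jz-u|\le\dot N/\beta_j+\alpha_jw\qquad\text{for all }j\ge1. \tag{16}$$

Condition (P) is clear. The point with $w=1$ and all other coordinates zero is interior, because $\alpha_j\ge\lambda_j$ and $1/\beta_j$ is bounded. The variable $w$ acts as a clock: it can switch off the $j$-th constraint after time $t_j$, but not much earlier.

*Solvability.* Let $u\in L^r$ and $M:=\|u\|_1$. Put $\lambda(t):=\lambda_j$ on $J_j:=(t_{j+1},t_j]$, and

$$z(t):=-\int_t^1\exp\Big(-\int_t^s\lambda\Big)u(s)\,ds .$$

Then $\dot z=\lambda z+u$ and $|z|\le M$. Variation of constants and Fubini's theorem give

$$\int_0^T\lambda|z|\le|z(T)|+\int_0^T|u|\qquad(0<T\le1). \tag{17}$$

In particular, $\dot z\in L^1$, so $z(0+)$ exists. This limit is zero, since $\lambda|z|$ is integrable and $\lambda$ is not.

For $j\ge2$, Hölder's inequality gives

$$|z(t_j)|\le\big(\lambda_{j-1}^{-\theta}+e^{-\lambda_{j-1}t_{j-1}/2}\big)\|u\|_r,\qquad\int_0^{t_j}|u|\le\lambda_{j-1}^{-2\theta}\|u\|_r.$$

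By (17), it follows that

$$\int_{J_j}\lambda_j|z|\le C\lambda_{j-1}^{-\theta}\|u\|_r. \tag{18}$$

Put $w(t):=Me^{-2/t}$ and $M':=2M\sup_{t>0}t^{-3}e^{-(2-\sqrt2)/t}$. Define $N$ by $N(0)=0$ and

$$\dot N:=M'\ \text{ on }J_1,\qquad\dot N:=M'+B\beta_{j-1}\lambda_j|z|\ \text{ on }J_j,\ j\ge2.$$

By (18) and $\sum j^{-2}<\infty$, $\dot N$ is integrable.

To check (15), note that $\dot w=2w/t^2$. If $k\ge\sqrt2/t$, then $\dot w\le k^2w$. Otherwise, $e^{-k}N\ge M'te^{-\sqrt2/t}\ge\dot w$.

To check (16), let $t\in J_j$. The left side of the $i$-th constraint is $|\lambda_j-\lambda_i||z|$. For $i<j$, it is at most $\lambda_j|z|\le\dot N/\beta_i$. For $i>j$, we have $t\ge t_i$, so it is at most $\lambda_iM\le\alpha_iw(t)$. Thus (S$_r$) holds.

*An estimate for all solutions.* Let $x$ be any solution, with $\|x\|_A\le M$ for some constant $M$. For $t\le1/2$, integrate (15) on $[0,t]$ with $k=1/(2t)$. This gives

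$$w(t)\le Me^{k^2t-k}=Me^{-1/(4t)}.$$

For $j\ge3$, put $h_j:=t_j/64$ and $I_j:=[h_j,3h_j]$. These intervals are disjoint, and $\lambda_jh_j$ is a positive integer. On $I_j$ we have $w\le Me^{-5n_j}$, hence $\alpha_jw\le M/\lambda_j$. So (16) gives

$$\int_{I_j}|\dot z-\lambda_jz-u|+e^{-\lambda_jh_j}|z(3h_j)|\le M\Big(\frac1{\beta_j}+\frac{2h_j}{\lambda_j}+e^{-\lambda_jh_j}\Big). \tag{19}$$

Put $\varepsilon_j:=n_j^2\lambda_j^{-\theta}$. Then $\varepsilon_jh_j=n_j\lambda_j^{-\theta}/64$, so the right side of (19) is $o(\varepsilon_jh_j)$.

*Failure of measurability.* For $\xi$ in the Cantor space $\Xi:=\prod_{j\ge3}\{-1,1\}^{\lambda_jh_j}$, put

$$u_\xi:=\sum_{j\ge3}\varepsilon_j\phi^{I_j,\lambda_j}_{\xi^j}.$$

For $\sigma<\theta$ we have $\sum\varepsilon_j\lambda_j^\sigma<\infty$. Hence $\xi\mapsto u_\xi$ is continuous into $C^\sigma$, and so into $L^r$.

Suppose that $\psi$ is a Borel causal selector on one of these spaces. The sets

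$$\Xi_M:=\{\xi:\|\psi(u_\xi)\|_A\le M\},\qquad M\in\mathbb N,$$

have the Baire property and cover $\Xi$. One of them is therefore comeagre in a cylinder $Z$, determined by finitely many blocks $\xi^j$.

For large $j$, the finitely many sign changes in the $j$-th block are homeomorphisms of $Z$. Hence there is $\xi\in Z$ all of whose modifications in that block belong to $\Xi_M$. By causality, Proposition 2 applies to the first components of the corresponding solutions. Comparing (4) with (19), we obtain $c_0\varepsilon_jh_j\le o(\varepsilon_jh_j)$ as $j\to\infty$, a contradiction. ■

The proof uses only dependent choice (DC) and the Baire property of the sets $\Xi_M$. By Shelah (1984), if ZF is consistent, then so is ZF + DC together with the statement that every set of reals has the Baire property. In that theory, the cone (15)–(16) has no causal selector on $L^r$. Thus, if ZF is consistent, *Theorem 3(ii) cannot be proved in ZF + DC.*

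### 5.3. Polyhedral processes

Infinitely many inequalities are necessary in Theorem 4. The proof below uses linear programming over the field of rational functions (Jeroslow, 1973). It also uses the link between the order of that field and short-time positivity, as in Heemels, Schumacher and Weiland (1999).

**Theorem 5** *Let $X$ and $U$ be finite dimensional, and let*

$$E=\{(a,b,c):H_1a+H_2b+H_3c\ge0\}$$

*for some matrices $H_1,H_2,H_3$. If (1) has a solution for every constant control, then there is a Lipschitz causal selector on $L^1_U$.*

**Proof** Fix $b\in U$ and a solution $x$ for the constant control $b$. Put $a_\lambda:=\lambda\int_0^1e^{-\lambda t}x(t)\,dt$. Then $a_\lambda\to0$ as $\lambda\to\infty$. Integrating the constraints against $\lambda e^{-\lambda t}$ gives, componentwise,

$$(H_1+\lambda H_3)a_\lambda+H_2b\ge-C\lambda e^{-\lambda}\qquad(\lambda\ge1). \tag{20}$$

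Order the field $\mathbb R(\lambda)$ by the sign at $+\infty$. For each real $\varepsilon>0$, the system

$$(H_1+\lambda H_3)a+H_2b\ge0,\qquad\max_i|a_i|\le\varepsilon$$

is solvable over this field. Otherwise, Farkas' lemma would combine its inequalities into $0\ge1$ with nonnegative multipliers in $\mathbb R(\lambda)$. These grow at most polynomially, which contradicts (20) for large $\lambda$.

Minimize $\max_i|a_i|$ subject to the first group of inequalities. A feasible linear program bounded below attains its minimum over any ordered field, and here the minimum is below every real $\varepsilon>0$. A minimizer is therefore strictly proper, so it is the Laplace transform of an exponential polynomial $k_b$.

With $\delta_0$ the Dirac mass, put

$$\mu_b:=(H_2b+H_3k_b(0))\,\delta_0+H_1k_b+H_3\dot k_b .$$

Its Laplace transform is nonnegative for large $\lambda$. Hence each nonzero component $\mu=d\,\delta_0+g$ satisfies either $d>0$, or $d=0$ and $g(t)\sim\kappa t^p$ at $0$, with $\kappa>0$ and $p\ge0$.

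Put $f_M(t):=Me^{Mt}$. We claim that, for large $M$,

$$(\mu*f_M)(t)=Me^{Mt}\Big(d+\int_0^te^{-Ms}g(s)\,ds\Big)\ge\max\{0,-g(t)\}\quad\text{on }J. \tag{21}$$

If $d>0$, the left side is at least $Md/2$ for large $M$, which suffices. If $d=0$, choose $\eta\in(0,1)$ such that $g\ge\kappa t^p/2$ on $[0,\eta]$; there (21) is clear. On $[\eta,1]$, the integral is at least $cM^{-p-1}-Ce^{-M\eta}$ with $c>0$, while the factor in front is at least $Me^{M\eta}$. This proves (21).

Consequently, for large $M$, the measure $\nu:=\mu_b+(\mu_b+\mu_{-b})*f_M$ is nonnegative on $J$. Define

$$T_bm:=\big(k_b+(k_b+k_{-b})*f_M\big)*m.$$

For $m\in L^1_+$, the function $x=T_bm$ satisfies

$$H_1x+H_2b\,m+H_3\dot x=\nu*m\ge0.$$

So $T_b$ is linear and causal, and satisfies (8) with $q=b$ and some constant $K$. Formula (9), with $\Sigma$ consisting of a normalized basis and its negative, gives the selector. ■

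## 6. On a class of controlled integro-differential inclusions

Consider the time-invariant case of the inclusions in Section 7 of Mokhtar-Kharroubi (2023):

$$\Big(x(t)+\int_0^t\mathcal K(t-s)x(s)\,ds,\ u(t),\ \dot x(t)\Big)\in E,\qquad x(0)=0,$$

where $\mathcal K\in L^1(J;\mathcal L(X))$ and $E$ satisfies (P). The solution pairs again form a closed convex cone in $A\times L^1_U$, stable under shifts. Proposition 1 and Theorem 1 use nothing else about the inclusion. Hence solvability for every control in $L^r_U$ yields a continuous causal selector on $W^\theta$, Lipschitz when $\dim U<\infty$. For $r>1$, the exponent is sharp already for $\mathcal K=0$, by Theorem 2.
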